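# Random matrices with monotone level confinement: universality without smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unitary ensembles of large random matrices are studied for confinement potentials that are bounded below and monotone on each side of their minimum. Jumps, flat pieces and hard edges are allowed. Suppose that the potential has Erdős growth, meaning that the width of the region $V\le t$ varies slowly with $t$. With no further assumption we prove Freud's conjecture for the recurrence coefficients, the universal form of the smoothed two-point correlator, convergence in mean of the density of levels, and convergence in measure to the sine kernel inside the band. For even potentials the growth condition is sharp: all even monotone potentials between $V$ and $(1+\varepsilon)V$ are globally universal if and only if $V$ has Erdős growth. For every Freud-type potential, the Gaussian included, global universality can be destroyed by a smooth, uniformly small perturbation that changes the force by an arbitrarily small fraction.

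## I. INTRODUCTION

In the unitary ensemble of $n\times n$ Hermitian matrices $H$ with confinement potential $V$, the eigenvalues have the joint density

$$Z^{-1}\prod_{i<j}(x_i-x_j)^2\prod_i w(x_i),\qquad w=e^{-2V}.\tag{1}$$

Two kinds of universality are known for this model. Locally, the correlations are those of the sine kernel. Globally, the smoothed connected correlator depends on $V$ only through the endpoints of the spectrum [2]. The global law is delicate, and generally fails when the spectrum splits into several bands [3].

Freilikher, Kanzieper and Yurkevich [1] derived both laws for Freud-type potentials, which grow like a power, and for Erdős-type potentials, which grow faster. They treated the two classes in the same way, and summarized their assumptions by two properties, monotonicity and growth. The polynomial asymptotics they used, however, require bounds on three derivatives of $V$. We ask whether monotonicity and growth alone are enough.

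Earlier work follows two lines. The first concerns Freud's conjecture, that the rescaled recurrence coefficients of the orthogonal polynomials converge. It was proved for smooth Freud weights in Ref. [4] and for smooth Erdős weights in Ref. [5]. The most general asymptotic and universality theorems known to us [6–8] still require convexity-type conditions on $V$, or regularity of the equilibrium density, up to a suitably controlled factor in the weight.

The second line dispenses with smoothness. Erdős [9] proved the arcsine law for the zeros under a pure growth condition, but that leading-order statement does not determine correlations. The theorems of Rakhmanov, of Máté, Nevai and Totik, and of Remling [10,11] concern a fixed measure on a bounded set. The local theorem of Ref. [12] concerns a fixed energy, whereas almost all levels of the ensemble (1) move to infinity when the support is unbounded.

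The purpose of this paper is to show that the answer separates the two classes of Ref. [1]. Under Erdős's growth condition, monotonicity alone gives global universality, and it gives local universality in measure. Without that condition, an even monotone potential always has an even monotone neighbor for which global universality fails. For Freud-type potentials the neighbor can be a bounded smooth perturbation.

The main step is that monotonicity forces the real part of a $2\times2$ Green's function to be semidefinite, after which a determinant identity forces it to vanish. The idea of proving that limits are reflectionless in this sense comes from Remling [11], although his theorem does not apply here. We also use the classical ladder equation [13] and Lubinsky's normal-family approach to local limits [14].

The paper is organized as follows. Section II defines the potentials, and Sec. III derives exact relations for the Green's functions. Global universality is proved in Sec. IV. The two-point kernel and the density of levels are treated in Sec. V. Section VI contains the converse results, and Sec. VII the conclusions. The leading-order estimates are proved in the Appendix.

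## II. MONOTONE CONFINEMENT POTENTIALS AND CORRESPONDING ORTHOGONAL POLYNOMIALS

We call $V:\mathbb R\to[0,\infty]$ *monotone* if it vanishes at some point $x_*$, is nonincreasing to the left of $x_*$, and is nondecreasing to the right. We always assume that $w$ has finite moments and $\int w\,dx>0$.

Let $\ell(t)$ be the length of the interval $\{V\le t\}$. We say that $V$ has *Erdős growth* if

$$\ell(2t)/\ell(t)\to1\qquad(t\to\infty).\tag{2}$$

For finite even $V$, this is equivalent to the condition of Ref. [9]: for each $\lambda>1$, $w(\lambda x)<w(x)^2$ for all large $x$. It holds for the Erdős-type potentials of Ref. [1]. It also holds for $V=e^{\lfloor|x|\rfloor^2}-1$, whose derivative vanishes almost everywhere. A hard edge is obtained by setting $V=\infty$ on a half-line.

The orthonormal polynomials of $w$ satisfy

$$xp_k=A_{k+1}p_{k+1}+B_kp_k+A_kp_{k-1},\qquad A_k>0 .\tag{3}$$

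Let $c_n\pm a_n$ be the endpoints of $\{V\le n\}$. Unless stated otherwise we use scaled variables, in which this interval becomes $[-1,1]$:

$$V_n(x)=V(c_n+a_nx),\qquad w_n=e^{-2V_n},\qquad \alpha_n=A_n/a_n .$$

The scaled position of the minimum is again written $x_*$. It depends on $n$ and lies in $[-1,1]$. Let $P_k$ be orthonormal for $w_n\,dx$, and put $\psi_k=P_ke^{-V_n}$. The two-point kernel is

$$K_n(x,y)=\sum_{k<n}\psi_k(x)\psi_k(y)=\alpha_n\frac{\psi_n(x)\psi_{n-1}(y)-\psi_{n-1}(x)\psi_n(y)}{x-y}.\tag{4}$$

We write $\rho(x)=1/(\pi\sqrt{1-x^2})$ on $(-1,1)$ and $\rho=0$ elsewhere. The branch of $\sqrt{z^2-1}$ behaves as $z$ at infinity.

The following estimates are proved in the Appendix. Part (iii) is essentially Erdős's theorem.

**Lemma 1.** *Let $V$ be monotone with Erdős growth, and let $0<b<1$ and $\varepsilon>0$.*

*(i) $\sup_{|x|\le b}V_n=o(n)$.*

*(ii) For large $n$, every real polynomial $P$ of degree at most $n$ satisfies*

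$$P(x)^2w_n(x)\le(n+1)^2e^{-n|x|}\int P^2w_n\,dy\qquad(|x|\ge1+\varepsilon).$$

*(iii) For $m=n$ and $m=n-1$, $P_m'(z)/(nP_m(z))\to1/\sqrt{z^2-1}$ locally uniformly off $[-1,1]$.*

## III. GREEN'S FUNCTIONS AND THE CONFINING FORCE

The identities of this section hold for every monotone $V$ and every choice of affine scale.

Let $\kappa=-dw_n$, in the sense of distributions. This is a signed measure with finite moments, equal to $2V_n'w_n\,dx$ when $V$ is smooth. For smooth $f$, with $f$ and $f'$ of polynomial growth,

$$\int f\,d\kappa=\int f'w_n\,dx .\tag{5}$$

Monotonicity says that $(x-x_*)\kappa\ge0$.

Put $\mathbf P=(P_n,P_{n-1})^T$ and $Q_k(z)=\int P_kw_n\,dx/(z-x)$, with $\mathbf Q=(Q_n,Q_{n-1})^T$. Introduce

$$\sigma=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \mathsf J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},$$

and, for $\operatorname{Im}z>0$,

$$M_n(z)=\frac\sigma2+\alpha_n\int\frac{\mathbf P\mathbf P^Tw_n}{z-x}\,dx,\qquad T_n(z)=\frac{\alpha_n}{n}\int\frac{\mathbf P\mathbf P^T}{z-x}\,d\kappa .\tag{6}$$

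By orthogonality, $\int qP_kw_n\,dx/(z-x)=q(z)Q_k(z)$ whenever $\deg q\le k$. Let $k_n(z,y)=\sum_{k<n}P_k(z)P_k(y)$. The Christoffel–Darboux formula and $\int k_n(z,y)w_n\,dy=1$ give $\alpha_n(P_nQ_{n-1}-P_{n-1}Q_n)=1$. Therefore

$$M_n=\frac{\alpha_n}{2}(\mathbf P\mathbf Q^T+\mathbf Q\mathbf P^T),\qquad\det M_n=-\frac14 .\tag{7}$$

Apply Eq. (5) to $\mathbf P\mathbf P^T/(z-x)$. Since $\deg P_n'\le n-1$, we obtain

$$nT_n=\alpha_n(\mathbf P'\mathbf Q^T+\mathbf Q\mathbf P'^T)-M_n' .\tag{8}$$

Next, $\mathbf P'(z)=\int k_n(z,y)\mathbf P'(y)w_n\,dy$. The polynomial $\partial_yk_n$ has degree at most $n-2$ in $y$, so it is orthogonal to $\mathbf P$. By Eq. (5), $\mathbf P'(z)=\int k_n(z,y)\mathbf P(y)\,d\kappa(y)$. This is the ladder equation

$$\mathbf P'(z)=nT_n(z)\,\mathsf J\,\mathbf P(z).\tag{9}$$

Finally, Eq. (5) gives $\int\mathbf P\mathbf P^Td\kappa=(n/\alpha_n)\sigma$ and $\int(x-x_*)P_k^2\,d\kappa=2k+1$. Hence the *positive semidefinite* matrix measure

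$$\tau_n=\frac{\alpha_n}{n}(x-x_*)\,\mathbf P\mathbf P^T\kappa$$

satisfies

$$\int\frac{d\tau_n(x)}{z-x}=(z-x_*)T_n(z)-\sigma,\qquad\operatorname{tr}\tau_n(\mathbb R)=4\alpha_n .\tag{10}$$

## IV. RECURRENCE COEFFICIENTS AND SMOOTHED CORRELATIONS

**Theorem 1.** *Let $V$ be monotone with Erdős growth. Then*

$$A_n/a_n\to\tfrac12,\qquad(B_n-c_n)/a_n\to0 .\tag{11}$$

*In scaled variables, for $f,g\in C^1(\mathbb R)$ with derivatives of at most polynomial growth,*

$$\operatorname{Cov}\big(\operatorname{tr}f(H),\operatorname{tr}g(H)\big)\to\frac1{4\pi^2}\int_{-1}^1\!\int_{-1}^1\frac{f(x)-f(y)}{x-y}\,\frac{g(x)-g(y)}{x-y}\,\frac{(1-xy)\,dx\,dy}{\sqrt{1-x^2}\sqrt{1-y^2}} .\tag{12}$$

*For a real polynomial $f$, the centered trace $\operatorname{tr}f(H)-\langle\operatorname{tr}f(H)\rangle$ has a Gaussian limit.*

### A. The limiting Green's function

By Lemma 1(ii), every subsequence has a further subsequence along which $\mathbf P\mathbf P^Tw_n\,dx$ converges, with all moments, to a matrix measure on $[-1,1]$. Along it, $\alpha_n=\int xP_nP_{n-1}w_n\,dx$ tends to some $\alpha\in[0,1]$, and $M_n$ tends to a function $M$ with $\det M=-1/4$. We may also assume $x_*\to x_\infty$.

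The entries of $\alpha_n\mathbf P\mathbf Q^T$ differ from those of $M_n$ by constants, so they are locally bounded. Equation (8) and Lemma 1(iii) then give

$$T_n(z)\to\frac{2M(z)}{\sqrt{z^2-1}} .$$

Since $\tau_n\ge0$, Eq. (10) implies the matrix inequality

$$\operatorname{Im}\frac{(z-x_\infty)M(z)}{\sqrt{z^2-1}}\le0\qquad(\operatorname{Im}z>0).\tag{13}$$

For almost every $x\in(-1,1)$ there is a finite boundary value $M(x+i0)=X-iY$, with $X$ and $Y$ real symmetric and $Y\ge0$. There $\sqrt{z^2-1}=i\sqrt{1-x^2}$, so Eq. (13) reads $(x-x_\infty)X\ge0$. Thus $X$ is semidefinite, and $\det X\ge0$.

The real and imaginary parts of $\det M=-1/4$ are

$$\det Y=\tfrac14+\det X,\qquad\operatorname{tr}(X\operatorname{adj}Y)=0 .$$

The first equation shows that $Y$ is positive definite, and in particular that $\alpha>0$. The trace of a nonzero semidefinite matrix against a positive definite one cannot vanish. Hence **$X=0$ almost everywhere on $(-1,1)$.**

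Now $\arg M_{11}$ is a bounded harmonic function in the upper half-plane. Its boundary values are $-\pi$ on $(-\infty,-1)$, $-\pi/2$ almost everywhere on $(-1,1)$, and $0$ on $(1,\infty)$. These are also the boundary values of $\arg(1/\sqrt{z^2-1})$. The same holds for $M_{22}$. Comparing at infinity and using the determinant, we find

$$M_{11}=M_{22}=\frac{\alpha}{\sqrt{z^2-1}},\qquad M_{12}^2=\frac14+\frac{\alpha^2}{z^2-1}.$$

Since $M_{12}(x+i0)$ is purely imaginary for almost every $x\in(-1,1)$, we have $\alpha\ge1/2$. If $\alpha>1/2$, the square of the analytic function $M_{12}$ would have a simple zero at $i\sqrt{4\alpha^2-1}$, which is impossible. So $\alpha=1/2$. As $M_{12}(\infty)=1/2$, it follows that $M_{12}=z/(2\sqrt{z^2-1})$.

The limit does not depend on the subsequence. Along the full sequence we therefore have, weakly and with all moments,

$$\mathbf P\mathbf P^Tw_n\,dx\to\begin{pmatrix}1&x\\x&1\end{pmatrix}\rho(x)\,dx,\tag{14}$$

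and also

$$T_n(z)\to T(z)=\frac1{z^2-1}\begin{pmatrix}1&z\\z&1\end{pmatrix}.\tag{15}$$

The first moments in Eq. (14) give Eq. (11).

### B. Smoothed connected correlator

The covariance of two traces equals

$$\frac12\iint\big(f(x)-f(y)\big)\big(g(x)-g(y)\big)K_n(x,y)^2\,dx\,dy .$$

By Eqs. (4) and (14),

$$(x-y)^2K_n(x,y)^2\,dx\,dy\to\tfrac12(1-xy)\rho(x)\rho(y)\,dx\,dy,$$

again with all moments. This proves Eq. (12).

The intervals $\{V\le n\}$ are nested and $a_{n+1}/a_n\to1$. Hence, for each fixed integer $k$, Eq. (11) also gives $A_{n+k}/a_n\to1/2$ and $(B_{n+k}-c_n)/a_n\to0$. Breuer and Duits [15, Corollary 2.2] proved that polynomial linear statistics have a Gaussian limit whenever the scaled recurrence coefficients at every fixed distance from the index $n$ converge to constants independent of that distance. This completes the proof of Theorem 1. ∎

Equation (12) is the smoothed correlator of Refs. [1,2]. Taking $f=1/(z-x)$ and $g=1/(z'-x)$, with $z,z'$ nonreal, gives the connected two-point Green's function. A hard edge requires no separate argument.

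## V. TWO-POINT KERNEL AND DENSITY OF LEVELS

Write $S(s)=\sin(\pi s)/(\pi s)$, and $x=\cos\theta$ with $0<\theta<\pi$.

**Theorem 2.** *Let $V$ be monotone with Erdős growth.*

*(a) $K_n(x,x)/n\to\rho(x)$ in $L^1(\mathbb R)$.*

*(b) For every $L>0$, the function*

$$\sup_{|s|,|s'|\le L}\left|\frac1{n\rho(x)}K_n\Big(x+\frac{s}{n\rho(x)},\,x+\frac{s'}{n\rho(x)}\Big)-S(s-s')\right|$$

*tends to zero in Lebesgue measure on $(-1,1)$.*

*(c) There are real phases $\Phi_n(x)$ such that, in $L^2(\mathbb R)$,*

$$\psi_n-\sqrt{2\rho}\,\cos\Phi_n\to0,\qquad\psi_{n-1}-\sqrt{2\rho}\,\cos(\Phi_n-\theta)\to0 .$$

Inserting (c) in Eq. (4) describes $(x-y)K_n(x,y)$ in $L^2(\mathbb R^2)$, that is, at macroscopic distances without smoothing. Uniform convergence in (a) and (b) is false in general, since $K_n(x,x)$ jumps wherever $V$ does.

It suffices to prove that every subsequence has a further subsequence along which the assertions hold. We therefore extract subsequences freely, and assume $x_*\to x_\infty$.

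### A. The force at the scale of the level spacing

We claim that along a subsequence, for almost every $x\in(-1,1)$,

$$T_n(x+\zeta/n)\to T(x)\quad\text{locally uniformly in }\operatorname{Im}\zeta>0,\tag{16}$$

$$\operatorname{osc}_{[x-L/n,\,x+L/n]}V_n\to0\quad\text{for every }L.\tag{17}$$

Fix $b<1$. By Eqs. (10) and (15), the measures $\tau_n$ have bounded mass, and their Cauchy transforms converge to a rational function with poles only at $\pm1$. Thus $\tau_n([-b,b])\to0$. By Vitali's theorem, the transform of the part of $\tau_n$ outside $[-b,b]$ converges to the same rational function, locally uniformly in a complex neighborhood of $(-b,b)$.

The entries of the part inside $[-b,b]$ are linear combinations of three positive measures with masses tending to zero. Let $\nu_n$ be one of them, and let $F_n(z)=\int d\nu_n/(z-x)$. We use Kolmogorov's device. Since $\operatorname{Re}(iF_n)\ge0$, the function $u_n=\operatorname{Re}\sqrt{iF_n}$ is nonnegative and harmonic, and

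$$|F_n|^{1/2}/\sqrt2\le u_n\le|F_n|^{1/2}.$$

Poisson's formula gives

$$\frac1\pi\int\frac{u_n(x+i/n)}{1+x^2}\,dx=u_n(i+i/n)\le\nu_n(\mathbb R)^{1/2}\to0 .$$

Along a subsequence, $u_n(x+i/n)\to0$ for almost every $x$. Harnack's inequality then gives $F_n(x+\zeta/n)\to0$ locally uniformly in $\operatorname{Im}\zeta>0$. Dividing Eq. (10) by $z-x_*$, we obtain Eq. (16) for almost every $x\in(-b,b)$.

By monotonicity and Lemma 1(i), the total variation of $V_n$ on $[-b,b]$ is $o(n)$. The integral of the oscillation in Eq. (17) over any smaller interval is at most $2L/n$ times this variation, so it tends to zero. A diagonal subsequence in $b$ and $L$ proves the claim.

### B. Local form of the kernel

Fix $x$ satisfying Eqs. (16) and (17), and set

$$\mathbf v_n(\zeta)=\frac{\mathbf P(x+\zeta/n)}{|\mathbf P(x+i/n)|}.$$

By Eqs. (9) and (16) and Gronwall's inequality, the $\mathbf v_n$ are bounded on compact subsets of the upper half-plane. The zeros of $P_m$ are real, so $|P_m(\xi+i\eta)|$ increases with $|\eta|$. Hence the $\mathbf v_n$ are bounded on all compact subsets of $\mathbb C$.

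Every limit $\mathbf v$ is entire and has $|\mathbf v(i)|=1$. It satisfies $\mathbf v'=T(x)\mathsf J\mathbf v$ in the upper half-plane, and therefore everywhere. Consequently, locally uniformly in $\zeta\in\mathbb C$,

$$\mathbf P(x+\zeta/n)=e^{\zeta T(x)\mathsf J}\,\mathbf P(x)+o(|\mathbf P(x)|).\tag{18}$$

The polynomials $P_n$ and $P_{n-1}$ have no common zero. We can thus define $\rho_n>0$ and $\Phi_n$ on $(-1,1)$ by

$$\boldsymbol\Psi:=\begin{pmatrix}\psi_n\\\psi_{n-1}\end{pmatrix}=\sqrt{2\rho_n}\begin{pmatrix}\cos\Phi_n\\\cos(\Phi_n-\theta)\end{pmatrix}.\tag{19}$$

Direct multiplication shows that

$$T(x)\mathsf J\begin{pmatrix}\cos\Phi\\\cos(\Phi-\theta)\end{pmatrix}=\frac1{\sin\theta}\begin{pmatrix}\sin\Phi\\\sin(\Phi-\theta)\end{pmatrix}.$$

The exponential in Eq. (18) therefore replaces $\Phi_n$ by $\Phi_n-\pi\rho(x)\zeta$. Substitute this in the Christoffel–Darboux formula, and use $\alpha_n\to1/2$ and Eq. (17). The result is

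$$K_n\Big(x+\frac{s}{n\rho},\,x+\frac{s'}{n\rho}\Big)=n\rho_n(x)\,\big[S(s-s')+o(1)\big],\tag{20}$$

uniformly for bounded real $s,s'$. Division by $s-s'$ is harmless because Eq. (18) holds for complex $\zeta$.

### C. Density of levels

To determine $\rho_n$, use $K_n(x,x)=\int K_n(x,y)^2\,dy$. Define

$$E_{n,L}(x)=\frac1n\int_{|y-x|>L/n}\frac{|\boldsymbol\Psi(y)|^2}{(x-y)^2}\,dy .$$

Since $\int E_{n,L}\,dx=4/L$, we have $E_{n,L}\le L^{-1/2}$ outside a set of measure at most $4L^{-1/2}$.

By Eq. (4) and $|\boldsymbol\Psi|^2\le4\rho_n$, the region $|y-x|>L/n$ contributes at most $2n\rho_nE_{n,L}$ for large $n$. The remaining region is evaluated by Eq. (20). After division by $n\rho_n$, we get, almost everywhere,

$$1+o(1)=\frac{\rho_n(x)}{\rho(x)}\left[\int_{|s|\le L\rho(x)}S(s)^2\,ds+o(1)\right]+\vartheta E_{n,L}(x),\qquad0\le\vartheta\le2 .$$

Now $\int_{\mathbb R}S^2=1$ and $\rho\ge1/\pi$. Letting first $n$ and then $L$ tend to infinity shows that $\rho_n/\rho\to1$ in measure.

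Together with Eq. (20), this proves (b). It also shows that $K_n(x,x)/n\to\rho$ in measure on $(-1,1)$. Both functions are probability densities on $\mathbb R$, so Scheffé's lemma gives (a).

For (c), Eq. (19) implies

$$2(1-x^2)\rho_n=\psi_n^2-2x\psi_n\psi_{n-1}+\psi_{n-1}^2 .$$

By Eq. (14), the integral of the right side over $[-b,b]$ tends to that of $2(1-x^2)\rho$. Scheffé's lemma gives $\rho_n\to\rho$ in $L^1[-b,b]$, and hence $\sqrt{\rho_n}\to\sqrt\rho$ in $L^2[-b,b]$. By Eq. (14) again, the masses of $|\boldsymbol\Psi|^2$ and $\rho$ outside $[-b,b]$ are asymptotically small when $b$ is close to $1$. This proves (c). ∎

## VI. POTENTIALS WITHOUT ERDŐS GROWTH

### A. A test of global universality

In this section all potentials are even, so $B_k=0$ and $x_*=0$. Call $V$ *globally universal* if Eq. (12) holds for all polynomials $f,g$ with *some* choice of endpoints $\pm a_n$.

The limits in Eq. (12) for $f=g=x$ and $f=g=x^2$ are $1/4$ and $1/8$. Global universality therefore requires that the scale-free ratio

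$$\mathcal R_n=\frac{\operatorname{Var}\operatorname{tr}H^2}{(\operatorname{Var}\operatorname{tr}H)^2}=\frac{A_{n+1}^2+A_{n-1}^2}{A_n^2}\tag{21}$$

tend to $2$. The second equality follows from Eq. (3) and $\operatorname{Var}\operatorname{tr}f=\sum_{j<n\le k}(\int fp_jp_kw\,dx)^2$.

The condition $\mathcal R_n\to2$ is equivalent to

$$A_{n+1}/A_n\to1 .\tag{22}$$

Indeed, put $r_n=A_{n+1}^2/A_n^2$. If $r_n+1/r_{n-1}\to2$, the upper and lower limits of $r_n$ are finite and positive. Both solve $r=2-1/r$, so both equal $1$. The converse is immediate.

We also need the following consequence of Eq. (22). In units of $2A_n$, repeated use of Eq. (3) shows that the moments of $\psi_n^2\,dx$ and $\psi_{n-1}^2\,dx$ tend to those of $\rho\,dx$. Hence both measures converge weakly to $\rho\,dx$.

### B. Sharpness of the growth condition

**Theorem 3.** *Let $V$ be even and monotone, and let $\varepsilon>0$. Every even monotone $W$ with $V\le W\le(1+\varepsilon)V$ is globally universal if and only if $V$ has Erdős growth.*

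Put $q=1+\varepsilon$. For such $W$ we have $\ell_V(t/q)\le\ell_W(t)\le\ell_V(t)$. If $V$ has Erdős growth, then so does $W$, and Theorem 1 applies.

Suppose that $V$ does not have Erdős growth. Then $\ell=\ell_V$ is unbounded, so $V$ is finite everywhere. Moreover, $\ell(q^{k+1})/\ell(q^k)$ does not tend to $1$.

Define $W=q^{k+1}$ where $q^k<V\le q^{k+1}$, for $k\in\mathbb Z$, and $W=0$ where $V=0$. There are $\lambda>1$ and $y_j\to\infty$ such that $W$ is constant on each interval $(y_j/\lambda,\lambda y_j)$. We show that this is incompatible with Eq. (22).

Assume Eq. (22) for $W$. Its coefficients $A_n$ are unbounded, because the weight has unbounded support. Let $n=n_j$ be the first index with $2A_n\ge y_j$. Then $2A_n/y_j\to1$.

In units of $2A_n$, the measure $\kappa$ vanishes on a fixed interval $(1-\delta,1+\delta)$ for all large $j$. Put $G_n=P_nQ_n$. The $(1,1)$ entries of Eqs. (8) and (10) give

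$$\frac1n\int\frac{xP_n^2\,d\kappa}{z-x}=z\left[\frac{2P_n'(z)}{nP_n(z)}G_n(z)-\frac{G_n'(z)}n\right].\tag{23}$$

Take $z=1+i\eta$ with $0<\eta\le1$. The measure $xP_n^2\kappa/n$ is positive and has mass at most $3$. The left side is therefore bounded by $3/\delta$.

The zeros of $P_n$ are the eigenvalues of a Jacobi matrix with zero diagonal and off-diagonal entries at most $1/2$. They lie in $[-1,1]$, and at least half of them lie in $[-1,0]$. Hence $\operatorname{Re}\,[P_n'(z)/(nP_n(z))]\ge1/5$.

Also $G_n\to1/\sqrt{z^2-1}$, by Sec. VI A. The modulus of the right side of Eq. (23) thus has lower limit at least $\frac25|z^2-1|^{-1/2}$. For small $\eta$ this exceeds $3/\delta$, a contradiction. ∎

The proof uses only the flat intervals. A monotone even potential that is finite and constant on each interval $(2^k,2^{k+1})$ is never globally universal, however fast it grows. What matters is condition (2), and no lower bound on $V$ can replace it.

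### C. Freud-type confinement potentials

For power-like growth, a much smaller perturbation suffices. Let $V\in C^1(\mathbb R)$ be even, with $V(0)=0$ and $V>0$ elsewhere, and suppose that

$$1\le xV'(x)/V(x)\le\Lambda<\infty\qquad(x\ne0).\tag{24}$$

This includes $|x|^\gamma$ for $\gamma>1$, and all Freud-type potentials of Ref. [1] normalized by $V(0)=0$.

**Theorem 4.** *For such $V$ and $0<\varepsilon<1$, there is an even potential $W$ with $W(0)=0$, $W-V\in C^\infty$, and*

$$|W-V|\le\varepsilon,\qquad|W'-V'|\le\varepsilon|V'|,\tag{25}$$

*for which $\mathcal R_n\not\to2$. In particular, $W$ is strictly increasing on $[0,\infty)$ and is not globally universal.*

Let $\mathcal U$ be the class of all even potentials that vanish at $0$, differ from $V$ by a smooth function, and satisfy Eq. (25). Assume, for a contradiction, that Eq. (22) holds for every member of $\mathcal U$. Let $h_m(U)$ be the minimum of $\int p^2e^{-2U}dx$ over monic polynomials of degree $m$, so that $A_m^2=h_m/h_{m-1}$.

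*Step 1. For every $U\in\mathcal U$, $A_n(U)/A_n(V)\to1$.*

Put $d_m=\ln[A_m(U)/A_m(V)]$. Since $|\ln[h_m(U)/h_m(V)]|\le2$, any sum of consecutive $d_m$ has modulus at most $2$. By Eq. (22), $d_{m+1}-d_m\to0$. Summing $L$ consecutive terms gives $\limsup|d_m|\le2/L$ for every $L$.

*Step 2. There are $c,\delta>0$, depending only on $\Lambda$ and $\varepsilon$, with the following property. For each $U\in\mathcal U$ and all large $n$, there is an even smooth $f$, supported in $\delta a_n\le|x|\le11a_n$, such that*

$$|f|\le\varepsilon,\qquad|f'|\le\varepsilon|V'|,\qquad\ln A_n(U+f)\le\ln A_n(U)-c .\tag{26}$$

Here $V(a_n)=n$. We work in units of $a_n$, with the wave functions of $U$. The constants $C,c_0,c_1$ depend only on $\Lambda$.

Equation (24) gives $V_n\le n$ on $[-1,1]$, $V_n\ge n|x|$ outside this interval, and

$$n\min(1,|x|)^{\Lambda-1}\le|V_n'(x)|\le\Lambda n\max(1,|x|)^{\Lambda-1}.\tag{27}$$

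For $m=n,n-1$, inequality (A1) of the Appendix yields

$$\psi_m(x)^2\le e^4(n+1)^2e^{-n|x|}\qquad(|x|\ge10).$$

Hence $\alpha_n\le11$ and $\|U_n'\psi_m\|_2\le Cn$ for large $n$. Equation (5) and orthogonality give $\int2U_n'P_mP_m'w_n\,dx=\int P_m'^2w_n\,dx$. Expanding $\psi_m'^2$, we find $\|\psi_m'\|_2=\|U_n'\psi_m\|_2$, so that $\|\boldsymbol\Psi'\|_2\le Cn$.

We next show that $D=\psi_n^2-\psi_{n-1}^2$ is not small in $L^1$. Write $\boldsymbol\Psi=r(\cos\phi,\sin\phi)^T$, so that $D=r^2\cos2\phi$. We have

$$\frac n{\alpha_n}=\int(\psi_n'\psi_{n-1}-\psi_{n-1}'\psi_n)\,dx=-\int r^2\phi'\,dx,$$

and the identity

$$r^2\phi'=r\cos2\phi\,\big(2r\phi'\cos2\phi+r'\sin2\phi\big)-\tfrac14(r^2\sin4\phi)' .$$

The last term integrates to zero. Since $r^2\cos^22\phi\le|D|$, the Cauchy–Schwarz inequality gives

$$n/\alpha_n\le\sqrt5\,\|D\|_1^{1/2}\,\|\boldsymbol\Psi'\|_2 .$$

As $\alpha_n\le11$ and $\|D\|_1\le2$, it follows that

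$$\|D\|_1\ge c_1>0,\qquad\alpha_n\ge c_0>0 .$$

We also have $\|D'\|_1\le Cn$. By the weak convergence noted in Sec. VI A and the bound on $\alpha_n$, for small $\delta$ the integral of $|D|$ over $|x|\le2\delta$ is at most $C\delta+o(1)$. Its integral over $|x|\ge10$ is $o(1)$.

Restrict $\operatorname{sign}D$ to $2\delta\le|x|\le10$, and convolve it with a standard even mollifier supported in $[-\delta/n,\delta/n]$. The resulting even function $f_0$ satisfies $|f_0|\le1$, $|f_0'|\le Cn/\delta$, and

$$\int f_0D\,dx\ge\int_{2\delta\le|x|\le10}|D|\,dx-\frac\delta n\|D'\|_1\ge\frac{c_1}2$$

once $\delta$ is fixed small enough. Put $f=tf_0$. By Eq. (27), a sufficiently small $t=t(\Lambda,\varepsilon)\le c_1/8$ gives the first two inequalities in Eq. (26).

Let $\hat p$ and $\tilde p$ be the monic minimizers of degree $m$ for $U$ and $U+f$. Use $\hat p$ as a trial polynomial for $U+f$, and apply Cauchy–Schwarz to $h_m(U)=\int\hat p\,\tilde p\,e^{-2U}dx$. This gives

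$$\left(\int e^{2f}\psi_m^2\,dx\right)^{-1}\le\frac{h_m(U+f)}{h_m(U)}\le\int e^{-2f}\psi_m^2\,dx .$$

Hoeffding's lemma bounds $\ln\int e^{\pm2f}\psi_m^2\,dx$ by $\pm2\int f\psi_m^2\,dx+2t^2$. Using the upper bound for $m=n$ and the lower bound for $m=n-1$, we obtain

$$2\ln\frac{A_n(U+f)}{A_n(U)}\le-2t\int f_0D\,dx+4t^2\le-\frac{tc_1}2 .$$

This proves Eq. (26) with $c=tc_1/4$.

*Step 3. Superposition.*

Start from $U_0=V$. Given $U_{k-1}\in\mathcal U$, which equals $V$ outside a compact set, choose $n_k$ so large that:

- Step 2 applies to $U_{k-1}$ at the index $n_k$;
- $|\ln[A_{n_k}(U_{k-1})/A_{n_k}(V)]|\le c/4$, as Step 1 permits;
- $\delta a_{n_k}$ exceeds $k$ and lies beyond the supports of all earlier perturbations;
- if $k>1$, any even change of $U_{k-1}$ by at most $1$ on $|x|\ge\delta a_{n_k}$ alters $\ln A_{n_{k-1}}$ by at most $c/4$.

The last condition can be met because $A_{n_{k-1}}$ is a continuous function of finitely many moments. Let $f_k$ be the perturbation from Step 2, and put $U_k=U_{k-1}+f_k$.

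The supports of the $f_k$ are disjoint and move to infinity, so $W=V+\sum_kf_k$ belongs to $\mathcal U$. By construction, $\ln[A_{n_k}(W)/A_{n_k}(V)]\le-c/2$ for every $k$. This contradicts Step 1. ∎

## VII. CONCLUSION

For unitary ensembles with Erdős growth, monotonicity can replace all the smoothness assumptions in the two universality laws. Global universality holds along the full sequence of matrix sizes, with or without a hard edge. Local universality holds in measure. Among even monotone potentials, Erdős growth is exactly the condition under which global universality survives every small relative change that keeps the potential even and monotone.

The difference between the two classes of Ref. [1] has a simple interpretation. A ripple of fixed height, with a period comparable to the level spacing, resonates with the top wave functions, as in the Peierls instability. Its slope is comparable to the density of levels. A Freud-type force is of that same order, so the ripple is compatible with monotonicity. Under Erdős growth the average force inside the band is negligible on that scale, and a monotone potential has no room for the ripple.

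For smooth potentials, Refs. [5,7] give more than Theorem 2: pointwise asymptotics and an explicit phase. We have not identified $\Phi_n$ with the argument of a Szegő function, and we obtain no rates of convergence. We also leave open whether a bounded monotone perturbation suffices for every potential without Erdős growth, and what happens in the orthogonal and symplectic ensembles.

## APPENDIX: LEADING-ORDER ESTIMATES

Put $\varphi(z)=z+\sqrt{z^2-1}$. By Laplace's integral, the Legendre polynomial of degree $k$ is bounded in modulus by $|\varphi(z)|^k$. Expanding a real polynomial $P$ of degree at most $m$ in Legendre polynomials gives

$$|P(z)|^2\le\frac{(m+1)^2}{2b}\,|\varphi(z/b)|^{2m}\int_{-b}^bP^2\,dx .\tag{A1}$$

*Proof of Lemma 1(i).* For $0<\delta<1$, the set $\{V_n\le\delta n\}$ is a subinterval of $[-1,1]$ of length $2\ell(\delta n)/\ell(n)$. By Eq. (2) this length tends to $2$, so the interval eventually contains $[-b,b]$.

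*Proof of (ii).* Given $\eta>0$, iteration of Eq. (2) shows that $\ell(t)\le(2t/n)^\eta\ell(n)$ for all $t\ge n$, once $n$ is large.

Let $|x|>1$ and $t=V_n(x)<\infty$. Then $t>n$, and the interval $\{V_n\le t\}$ contains both $(-1,1)$ and $x$. Hence $\ell(t)/\ell(n)\ge(1+|x|)/2$, and

$$2V_n(x)\ge n\left(\frac{1+|x|}2\right)^{1/\eta}.$$

Choose $\eta$ so that the right side is at least $n[2\ln(2e|x|)+|x|]$ for $|x|\ge1+\varepsilon$. On $(-1,1)$ we have $w_n\ge e^{-2n}$, so Eq. (A1) with $b=1$ gives

$$P(x)^2\le(n+1)^2(2e|x|)^{2n}\int P^2w_n\,dy\qquad(|x|\ge1).$$

Multiplying by $w_n(x)$ proves (ii).

*Proof of (iii).* If $P_m(x_0)=0$ and $q=P_m/(x-x_0)$, then $x_0=\int xq^2w_n\,dx/\int q^2w_n\,dx$. By (ii), all zeros lie in $[-1-o(1),1+o(1)]$.

Let $\hat P_m$ be the monic multiple of $P_m$. Compare it with the monic Chebyshev polynomial of $[-1-\varepsilon,1+\varepsilon]$. Since $\int w_n\,dx$ is bounded, (ii) gives

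$$\int\hat P_m^2w_n\,dx\le C\left(\frac{1+\varepsilon}2\right)^{2m}.$$

Combining this with (i) and Eq. (A1), we obtain

$$u_m(z):=\frac1m\ln|\hat P_m(z)|-\ln\left|\frac{\varphi(z)}2\right|\le\ln(1+\varepsilon)+\ln\left|\frac{\varphi(z/b)}{\varphi(z)}\right|+o(1).$$

By the maximum principle, the second term on the right is at most $\ln\varphi(1/b)$. Letting $b\to1$ and $\varepsilon\to0$ shows that $\limsup_{n}\sup_zu_m(z)\le0$.

The function $u_m$ is harmonic outside a shrinking neighborhood of $[-1,1]$, including at infinity, where it vanishes. Harnack's inequality gives $u_m\to0$ locally uniformly off $[-1,1]$. Differentiation proves (iii). ∎
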